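# Globally Optimal Policy Learning with Continuous Actions Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline methods for confounded partially observable Markov decision processes (POMDPs) often fit a memoryless policy by gradient ascent, while their regret bounds concern a global maximizer that is NP-hard to find. This paper determines the cost of approximating that maximizer. Suppose the next observation has conditional density at most $L$ with respect to a fixed distribution, the effective horizon is $H$, and the model is Lipschitz in a $d$-dimensional action. We give an algorithm that comes within $\epsilon$ of the best of all memoryless policies in time $\exp\{\tilde O(LH^2d^2/\epsilon^2)\}$. The hidden and observed state spaces are arbitrary, and no observability, mixing or parametric policy class is assumed. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to logarithmic factors, jointly in all four parameters. Given proxy variables with linear bridge functions, the algorithm runs on confounded data with polynomial sample size. An example with one hidden bit shows that strong proxies and full coverage do not remove the exponential cost.

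## 1 Introduction

When experimentation is expensive or unsafe, decision rules must be learned from past records. The recorded decisions are often continuous, such as a dose or a price, and were often made by someone who knew more than the records show. A confounded POMDP describes this situation: a hidden state drives the logged actions, the rewards and the future.

Policy evaluation in this model is well developed. Building on proximal causal inference (Miao et al., 2018), Tennenholtz et al. (2020), Shi et al. (2022) and Bennett and Kallus (2024) identify policy values through proxy variables. For policy learning over a finite horizon, Hong et al. (2024a,b) study gradient and model-based methods with history-dependent policies. Li et al. (2025) treat continuous actions over an infinite horizon, and seek a *memoryless* policy, meaning a stationary rule that uses only the current observation. They bound the regret of the exact maximizer of an estimated value over a parametric class, and search for that maximizer by gradient ascent. They single out computationally viable policy learning as a central challenge.

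Two questions remain. The first is whether the global optimum can be approached at all. Optimizing a memoryless policy is NP-hard even in a known model (Littman, 1994; Vlassis et al., 2012), and general POMDPs are hard to approximate (Lusena et al., 2001). Azizzadenesheli et al. (2016) posed approximate memoryless planning as an open problem; see also Müller and Montúfar (2022). The quasi-polynomial planners of Golowich et al. (2023) and Dobson et al. (2026) do not answer it, because they return policies with memory and need observations that reveal the hidden state. The second question is how the unavoidable cost depends on the horizon, the accuracy and the dimension of the action.

Our starting point is a density bound that Li et al. (2025, Assumption 10) impose for statistical purposes. The part of that bound which concerns the observation turns out to govern computation. We make three contributions.

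- **An approximation scheme.** We approximate the best of all measurable memoryless policies in time $\exp\{\tilde O(LH^2d^2/\epsilon^2)\}$ (Theorem 4.1). To our knowledge, this is the first such scheme that leaves the hidden state unrestricted.
- **A guarantee from confounded data.** The scheme can be run on logged data with proxies, and its regret bound contains no measure of policy complexity (Theorem 4.2).
- **A matching lower bound.** The whole product $LH^2d^2/\epsilon^2$ is necessary under a standard complexity hypothesis (Theorem 4.3).

The closest techniques come from dense constraint satisfaction (Arora et al., 1995; Alon et al., 2003). We use rounding by conditioning (Barak et al., 2011; Raghavendra and Tan, 2012; Brandão and Harrow, 2013; Manurangsi and Raghavendra, 2017). A direct encoding of $H$ decisions has density $L^{-H}$, for which the bound of the last paper is doubly exponential in $H$. We avoid this by rejection sampling, in the spirit of Haghtalab et al. (2021). A rounding inequality that charges only for the actions actually used then makes the exponent linear in $L$. Sample compression (Littlestone and Warmuth, 1986) carries the solution to a continuous observation space.

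The lower bound combines the birthday idea of Aaronson et al. (2014), routing (Polishchuk and Spielman, 1994), and the Gaussian embedding of $\ell_2$ into $\ell_1$, a device used for hardness by Bhattiprolu et al. (2019). The case of two steps and $L=1$ is essentially a free game, studied by Aaronson et al. (2014) and recently by Golowich (2026). We claim no priority for that case.

## 2 Preliminaries

The hidden state $S_t\in\mathcal S$ and the observation $O_t\in\mathcal O$ take values in standard Borel spaces, and the action $A_t$ lies in $\mathcal A=[-1,1]^d$. The pair $(S_{t+1},O_{t+1})$ is drawn from $\mathbf P(\cdot\mid S_t,O_t,A_t)$. The reward $R_t\in[0,1]$ has conditional mean $r(S_t,O_t,A_t)$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$.

A *policy* is any Markov kernel $\pi(da\mid o)$. Its normalized value and the optimal value are
$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t,\qquad J^*=\sup_\pi J(\pi).$$
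The behavior policy that generated the data may also depend on $S_t$.

**Assumption 1 (Bounded Observation Density).** There are a constant $L\ge1$ and a distribution $\nu$ on $\mathcal O$, from which we can sample, with the following property. The law of $O_0$, and the law of $O_{t+1}$ given any $(S_t,O_t,A_t)=(s,o,a)$, are at most $L\nu$.

**Assumption 2 (Continuity in the Action).** For some $\Lambda\ge1$, the maps $a\mapsto r(s,o,a)$ and $a\mapsto\mathbf P(\cdot\mid s,o,a)$ are $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, the latter in total variation (TV).

Assumption 1 says nothing about the size or dynamics of the hidden state. For example, let a scalar observation be an arbitrary function of $(s,o,a)$, bounded by $c$ in absolute value, plus $N(0,\sigma^2)$ noise. The upper envelope of these densities gives $L=1+2c/(\sigma\sqrt{2\pi})$. For vector observations, $L$ can grow exponentially in the number of informative coordinates.

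Write $h_t=(o_0,a_0,\dots,o_{t-1},a_{t-1})$, with $h_0$ empty. Under a policy, let $\ell(\cdot\mid h_t)$ be the $\nu$-density of $O_t$ given $h_t$, and let $\bar r(h_{t+1})$ be the mean of $R_t$ given $h_{t+1}$. These functions are the same for all policies, and $\ell\le L$. Confounding makes them differ from their counterparts in the logged data.

Running time counts elementary operations, draws from $\nu$, and evaluations of $\ell,\bar r$ or their estimates. The notation $\tilde O$ hides powers of $\log(2LHd\Lambda/\epsilon)$.

## 3 Methodology

Section 3.1 identifies $\ell$ and $\bar r$ from confounded data, and Section 3.2 estimates them. Section 3.3 gives the optimization method. It accepts any estimates of these two functions, so it can be paired with other identification strategies.

### 3.1 Identification Results

As in Li et al. (2025), the data contain a reward proxy $W_t$, and the action proxy is $Z_t=(O_{t-1},A_{t-1})$.

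**Assumption 3 (Proxies).** Given $(S_t,O_t)$, the proxy $W_t$ has a law that does not depend on $t$, and it is independent of $A_t$ and of all earlier variables. Given $(S_t,O_t,A_t)$, the triple $(R_t,S_{t+1},O_{t+1})$ is independent of $Z_t$.

Fix features $\phi(W_t)\in\mathbb R^K$ and $\psi(Z_t)\in\mathbb R^{K'}$ of Euclidean norm at most 2, with $K'\ge K$ and $\phi_1\equiv1$. Put $\bar\phi(s,o)=\mathbb E[\phi(W_t)\mid S_t=s,O_t=o]$.

**Assumption 4 (Linear Bridges).** There are measurable matrices $B(o,a,o')$ and row vectors $\rho(o,a)$ such that, for all $(s,o,a)$,
$$\int_{s'}\bar\phi(s',o')\,\mathbf P(ds',do'\mid s,o,a)=B(o,a,o')\bar\phi(s,o)\,\nu(do'),\qquad r(s,o,a)=\rho(o,a)\bar\phi(s,o).$$

This holds when $\mathcal S$ is finite and the vectors $\bar\phi(s,o)$, $s\in\mathcal S$, are linearly independent for each $o$. It also allows continuous hidden states that act linearly through $\bar\phi$. It is more restrictive than the nonparametric bridge model of Li et al. (2025).

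Fix a logged time $t\ge1$, and let $\lambda$ be the uniform distribution on $\mathcal A$.

**Assumption 5 (Well-posedness).** The logged law of $(S_t,Z_t,O_t,A_t)$ has the form $\mathsf D(ds,dz\mid o,a)\nu(do)\lambda(da)$. For all $(o,a)$, the measure $\mathsf D(\cdot\mid o,a)$ has mass at most $\bar p$, and the matrix
$$\Sigma(o,a)=\int\bar\phi(s,o)\psi(z)^\top\,\mathsf D(ds,dz\mid o,a)$$
has $K$th singular value at least $\kappa\in(0,1]$.

**Theorem 3.1 (Identification).** *Under Assumptions 1 and 3–5, the functions $\Sigma$, $\Gamma=B\Sigma$ and $\zeta=\rho\Sigma$ are densities of the observable measures*
$$\mathbb E[\phi(W_t)\psi(Z_t)^\top;do,da],\qquad \mathbb E[\phi(W_{t+1})\psi(Z_t)^\top;do,da,do'],\qquad \mathbb E[R_t\psi(Z_t)^\top;do,da].$$
*Hence $B=\Gamma\Sigma^+$ and $\rho=\zeta\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. Let $\alpha_0$ be the $\nu$-density of $\mathbb E[\phi(W_0);do]$, let $\alpha_t=B(o_{t-1},a_{t-1},o_t)\alpha_{t-1}$, and let $q_t$ be the first coordinate of $\alpha_t$, with $q_{-1}=1$. Then, almost surely under every policy,*
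$$\ell(o_t\mid h_t)=q_t/q_{t-1},\qquad \bar r(h_{t+1})=\rho(o_t,a_t)\alpha_t/q_t.\tag{3.1}$$

Theorem 3.1 is a variant of known operator representations (Hsu et al., 2012; Tennenholtz et al., 2020; Hong et al., 2024b). We include its proof for completeness.

### 3.2 Estimation

From $n$ independent trajectories, form any estimates $\hat\Sigma,\hat\Gamma,\hat\zeta,\hat\alpha_0$. Let $\delta$ be the largest of their errors in operator norm, taken over all arguments. Substitute the estimates into (3.1), clip the two ratios to $[0,L]$ and $[0,1]$, and set a ratio to zero if its denominator is not positive. This defines $\hat\ell$ and $\hat r$.

We evaluate policies by replaying the model on a list of proposed observation–action pairs.

> **Algorithm 1: Replay**
>
> **Input:** a list $z_j=(o_j,a_j)$, $j=1,\dots,k$.
>
> 1. Start with the empty history $h$.
> 2. For $j=1,\dots,k$, accept $z_j$ with probability $\hat\ell(o_j\mid h)/L$. If it is accepted, append it to $h$, and then stop with probability $1-\gamma$ and pay $\hat r(h)$.
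> 3. If the list ends without a stop, pay $0$.

Let $f(z_1,\dots,z_k)\in[0,1]$ be the expected payoff when the list is first put in a uniformly random order. Define
$$\hat J(\pi)=\mathbb E f(z_1,\dots,z_k),\qquad z_1,\dots,z_k\ \text{i.i.d. from }\nu(do)\pi(da\mid o).$$
Two features of this representation matter. The proposals are independent, although the trajectory is not. Also, the replay looks at no more than $H$ of the $k$ actions on average.

### 3.3 Policy Learning

Given $\epsilon\in(0,1)$, set $\eta=\epsilon/12$. Let $\mathcal A_0$ be a grid of $N=\lceil\Lambda H/\eta\rceil^d$ points such that every action is within $\eta/(\Lambda H)$ of a grid point. Set
$$k=\lceil LH\log(1/\eta)\rceil,\quad m=\Big\lceil\frac{kH\log N}{\eta^2}\Big\rceil,\quad \beta=\frac{k\log N}{\eta},\quad b=\Big\lceil\frac{k^2\beta^2\log(2N)}{\eta^2}\Big\rceil.$$
Let $M$ be the least integer with $M\ge km/\eta$ and $M\ge bk^2\eta^{-2}\log(MN)$.

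We first optimize over $M$ random observations $o_1,\dots,o_M$, called *anchors*. For distributions $p=(p_1,\dots,p_M)$ on $\mathcal A_0$, let
$$\Phi(p)=\mathbb E f\big((o_{i_1},a_{i_1}),\dots,(o_{i_k},a_{i_k})\big),\tag{3.2}$$
where $i_1,\dots,i_k$ are uniformly random distinct indices and the $a_i\sim p_i$ are independent. Let $g_i(a)$ be the same expectation with the first pair fixed at $(o_i,a)$ and the other indices different from $i$. Then $(k/M)g_i$ is the gradient of $\Phi$ in $p_i$. Write $\operatorname{sm}(g)$ for the distribution on $\mathcal A_0$ proportional to $e^{\beta g(a)}$.

A *consistent family* $\mu$ assigns a distribution $\mu_U$ on $\mathcal A_0^U$ to every $U\subseteq[M]$ with $|U|\le m+k$, so that marginals agree on intersections. Define $\Phi(\mu)$ as in (3.2), with the actions drawn jointly from $\mu_{\{i_1,\dots,i_k\}}$. Maximizing $\Phi(\mu)$ is a linear program, the Sherali–Adams relaxation. For $|U|<m$ and $\mu_U(x)>0$, let $p_i^{U,x}$ be the conditional law of the action at $i$ given the actions $x$ on $U$.

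> **Algorithm 2: Policy Learning**
>
> 1. Draw anchors $o_1,\dots,o_M$ independently from $\nu$.
> 2. Find a consistent family $\mu$ that maximizes $\Phi(\mu)$ to within $\eta$.
> 3. Initialize $p$ at the candidate $p^{U,x}$ with the largest $\Phi$.
> 4. While some $i$ has $\mathrm{TV}(p_i,\operatorname{sm}(g_i))>\eta/k$, replace $p_i$ by $\operatorname{sm}(g_i)$.
> 5. Draw independent lists $\theta_1,\dots,\theta_b$. Each consists of $k-1$ anchors with uniformly random distinct indices, paired with actions drawn from $p$.
> 6. Return $\hat\pi(\cdot\mid o)=\operatorname{sm}(\hat g(o,\cdot))$, where $\hat g(o,a)=b^{-1}\sum_{l=1}^b f((o,a),\theta_l)$.

Step 4 is a local ascent with entropy regularization. Steps 2 and 3 give it a nearly optimal starting point. The ascent makes the solution close to a softmax of its own gradient, which lets Steps 5 and 6 extend it to every observation.

## 4 Theoretical Results

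We first analyze the three stages of the method, and then state the regret bounds and the lower bound. Proofs are in the Supplementary Material. For measurable inputs $\hat\ell\in[0,L]$ and $\hat r\in[0,1]$, define the model error
$$\Delta=\sup_\pi\sum_{t<k}\gamma^t\,\mathbb E_\pi\Big[\|\hat\ell(\cdot\mid h_t)-\ell(\cdot\mid h_t)\|_{L^1(\nu)}+(1-\gamma)|\hat r-\bar r|(h_{t+1})\Big].$$

**Proposition 4.1.** *Under Assumption 1, $|\hat J(\pi)-J(\pi)|\le\eta+\Delta$ for every policy $\pi$.*

**Proposition 4.2.** *For any anchors and any consistent family $\mu$,*
$$\max_{U,x}\Phi(p^{U,x})\ge\Phi(\mu)-\sqrt{\frac{kH\log N}{2m}}-\frac{km}{M}.$$

For a general function of $k$ actions, the same argument gives $k^2$ in place of $kH$. Since $k$ is about $LH$, that would make the final exponent quadratic in $L$.

**Proposition 4.3.** *If $p^0$ is the initial point from Step 3, then $\mathbb E\hat J(\hat\pi)\ge\mathbb E\Phi(p^0)-6\eta$.*

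**Theorem 4.1 (Approximation Scheme).** *Under Assumptions 1 and 2, Algorithm 2 returns a policy with*
$$\mathbb E[J^*-J(\hat\pi)]\le\epsilon+2\Delta.$$
*Its running time, including the time to draw an action from $\hat\pi$, is*
$$(MN)^{O(m)}=\exp\Big\{O\Big(\frac{LH^2d^2}{\epsilon^2}\log^3\frac{2LHd\Lambda}{\epsilon}\Big)\Big\}.$$

For a known model, $\Delta=0$. The state spaces enter the bound only through $L$ and the cost of evaluating the model. For finite models with $L,H,d,\Lambda$ fixed, Theorem 4.1 is therefore a polynomial-time approximation scheme with additive error.

The proof works for any finite action set. It thus covers controllers with $c$ memory states: add the memory to the observation and its update to the action, which multiplies $L$ and $N$ by $c$.

**Theorem 4.2 (Regret from Confounded Data).** *Under Assumptions 1–5, Algorithm 2 with the inputs of Section 3.2 satisfies, for an absolute constant $C$,*
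$$\mathbb E[J^*-J(\hat\pi)]\le\epsilon+C\,\frac{LH^2K^{3/2}\bar p^{\,3}}{\kappa^4}\log(12/\epsilon)\;\mathbb E\delta.$$
*Suppose the entries of each of $\Sigma,\Gamma,\zeta,\alpha_0$ lie in the span of a known finite orthonormal system $(e_j)$ with $\sum_je_j^2\le V$ everywhere. Then estimating the coefficients by sample means gives $\mathbb E\delta\le16V/\sqrt n$.*

Theorem 4.3 of Li et al. (2025) compares an exact maximizer with the best member of a parametric class. Theorem 4.2 compares the output of a specified algorithm with the best of all memoryless policies.

We next show that the running time cannot be substantially improved. The randomized Exponential Time Hypothesis (rETH) states that no bounded-error randomized algorithm decides 3SAT formulas of size $v$ in time $2^{o(v)}$. Size counts variables and clauses (Impagliazzo et al., 2001). Put $\Psi=LH^2d^2/\epsilon^2$ and $\iota=\log_2\Psi$.

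**Theorem 4.3 (Lower Bound).** *There is an absolute constant $c_0$ for which the following holds. Call $(L,H,d,\epsilon)$ admissible if $L,H,d$ are powers of two, $H\ge2$, $\epsilon\le\iota^{-c_0}$, and $\Psi$ exceeds an absolute constant.*

*(a) For admissible parameters, a randomized reduction converts any 3SAT formula of size at most $\Psi/\iota^{c_0}$ into a number $\theta$ and an explicitly tabulated POMDP, in time $\exp\{O(\sqrt\Psi\,\iota)\}$. The POMDP has finite $\mathcal S$ and $\mathcal O$, and satisfies Assumptions 1 and 2 with the given $L,H,d$ and $\Lambda=d$. With probability at least $0.9$, we have $J^*\ge\theta+20\epsilon$ if the formula is satisfiable, and $J^*\le\theta$ otherwise.*

*(b) Assume rETH. Take any efficiently computable sequence of admissible parameters with $\Psi_j\to\infty$ and $\Psi_{j+1}=O(\Psi_j)$. Along this sequence, no algorithm attains expected regret $\epsilon$ on all such models in time $\mathrm{poly}(\text{model size})\exp\{o(\Psi/\iota^{c_0})\}$.*

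*(c) Assume rETH. If an algorithm attains expected regret $\epsilon$ on all such models in time $\mathrm{poly}(\text{model size})\exp\{O(L^{c_1}H^{c_2}d^{c_3}\epsilon^{-c_4})\}$, then $c_1\ge1$ and $c_2,c_3,c_4\ge2$.*

Part (b) allows the four parameters to grow in any proportion. Part (c) shows that none of the four exponents can be lowered, even by raising the others. In particular, a grid on the action space has only $\exp\{\tilde O(d)\}$ points, but optimization with a hidden state requires an exponent quadratic in $d$.

## 5 A Synthetic Environment

The models in Theorem 4.3 have large hidden state spaces, and we do not claim that they satisfy Assumptions 3–5. The next example shows that the dependence on $\epsilon$ persists when every statistical condition is favorable.

Let $\gamma=0.9$ and $d=1$, and let $\mathsf M\in[-1,1]^{D\times D}$ be an unknown matrix. The observations $O_t=(I_t,C_t)$ are independent and uniform on $[D]\times\{\pm1\}$. The hidden state and the proxy take values in $\{\pm1\}$, and $S_0$ is uniform and independent of $O_0$. Set
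$$\mathbb E[S_{t+1}\mid S_t,O_t,A_t,O_{t+1}]=\frac{C_t+\mathsf M(I_t,I_{t+1})A_t}{4},\qquad \mathbb E[W_t\mid S_t,O_t]=\frac{S_t}{2},\qquad R_t=\frac{1+S_tA_t}{2}.$$
The proxy noise is independent of everything else. The behavior policy has $\lambda$-density $1+S_ta/2$. Thus the behavior density and the full transition density both lie in $[1/2,3/2]$.

**Proposition 5.1.** *These environments satisfy Assumptions 1–5 with $L=\Lambda=\bar p=1$, $K=2$ and $\kappa=1/12$. Over those with $D\le\epsilon^{-2}$, expected regret $\epsilon$ is attainable from $\mathrm{poly}(1/\epsilon)$ trajectories in time $\exp\{\tilde O(\epsilon^{-2})\}$. Under rETH it is not attainable in time $\exp\{o(\epsilon^{-2}/\log^{c_0}(1/\epsilon))\}$, with any number of trajectories.*

Under rETH, accurate policy evaluation followed by polynomially many gradient steps or restarts therefore cannot guarantee a small regret, even with one hidden bit.

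## 6 Discussion

A bound on the observation density makes the best memoryless policy approximable whatever the hidden state. Under rETH, the logarithm of the optimal running time is $LH^2d^2/\epsilon^2$ up to logarithmic factors. The algorithm establishes this rate and is not intended for practical use. The lower bound says that a practical method with a global guarantee must rely on more structure.

Several questions are left open. First, Theorem 4.3 needs $\epsilon$ to be at most an inverse power of $\log\Psi$, and it would be good to cover constant $\epsilon$. Second, if the full transition density is bounded, Proposition 5.1 fixes the dependence on $\epsilon$, but the dependence on $H$ and $d$ may improve. Finally, any estimator that controls $\Delta$ can be inserted into Theorem 4.1, and constructing one for nonlinear bridge functions would widen Theorem 4.2.

## Supplementary Material

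### S1 Proofs for the approximation scheme

**Proof of Proposition 4.1.** The proposals are i.i.d., so the random reordering has no effect. First run Algorithm 1 with the true $\ell,\bar r$ on an infinite list. Given the past, each proposal is accepted with probability $1/L$, and an accepted observation has law $\ell(o\mid h)\nu(do)$. The accepted pairs therefore form a trajectory under $\pi$. The run stops at step $t$ with probability $(1-\gamma)\gamma^t$, so its expected payoff is $J(\pi)$. Each proposal ends the run with probability $1/(LH)$. Cutting the list at length $k$ thus changes the expected payoff by at most $e^{-k/(LH)}\le\eta$.

Now couple this run with the run that uses $\hat\ell,\hat r$, through the same proposals and uniform random variables. A proposal made at history $h$ separates the two runs with probability $\|\hat\ell(\cdot\mid h)-\ell(\cdot\mid h)\|_1/L$. The true run reaches a history of length $t$ with probability $\gamma^t$, and then makes $L$ proposals there on average. Hence the runs separate within $k$ proposals with probability at most
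$$\sum_{t<k}\gamma^t\,\mathbb E_\pi\|\hat\ell(\cdot\mid h_t)-\ell(\cdot\mid h_t)\|_1.$$
When they do not separate, the difference in payoffs contributes at most $\sum_{t<k}(1-\gamma)\gamma^t\mathbb E_\pi|\hat r-\bar r|(h_{t+1})$. ∎

**Proof of Proposition 4.2.** Draw uniformly random distinct indices $(u_1,\dots,u_m,i_1,\dots,i_k)$. Draw actions $X=(X_i)$ on this set of indices from $\mu$. Run Algorithm 1 on the list $(o_{i_j},X_{i_j})_{j\le k}$.

Let $C$ consist of all the indices and the independent uniform variables used by the run. Put $Y_j=X_{i_j}$ if proposal $j$ is accepted, and $Y_j=*$ if it is rejected or the run has already stopped. Whether $j$ is accepted is determined by $(C,Y_{<j})$. The payoff is a function of $(C,Y)$ with values in $[0,1]$ and mean $\Phi(\mu)$.

Each acceptance is followed by a stop with probability $1-\gamma$, and there is at most one stop. So $\sum_j\Pr(j\text{ accepted})\le H$. Writing $\operatorname{Ent}$ for entropy, we obtain
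$$\operatorname{Ent}(Y\mid C)=\sum_j\operatorname{Ent}(Y_j\mid C,Y_{<j})\le H\log N.\tag{S1}$$

For $0\le t<m$, write $U_t=\{u_1,\dots,u_t\}$ and $X^t=(X_{u_1},\dots,X_{u_t})$. By consistency, the law of $X_{i_j}$ given $(C,X^t)$ is $p_{i_j}^{U_t,X^t}$. Let $\mathbb P_t$ be the law of $Y$ given $(C,X^t)$. Let $\mathbb Q_t$ be its law when the actions are instead drawn independently from these marginals.

Apply the chain rule to the Kullback–Leibler divergence. Only accepted proposals contribute, and dropping the indicator of acceptance gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)\le\sum_{j=1}^kI(X_{i_j};Y_{<j}\mid C,X^t).$$

Exchanging the indices $i_j$ and $u_{t+1}$ preserves the law of $(C,X)$, and leaves $Y_{<j}$ and $X^t$ unchanged. The $j$th term therefore equals $I(X_{u_{t+1}};Y_{<j}\mid C,X^t)$. Summing over $t$, and using the chain rule and (S1),
$$\sum_{t<m}\mathbb E\,\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)\le\sum_{j=1}^kI(X^m;Y_{<j}\mid C)\le kH\log N.$$
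By the inequalities of Pinsker and Jensen, for some $t$ the mean payoff under $\mathbb Q_t$ is at least $\Phi(\mu)-\sqrt{kH\log N/(2m)}$.

By consistency again, given $(u_1,\dots,u_t)$ and $X^t$, the tuple $(i_1,\dots,i_k)$ is uniform among tuples that avoid $U_t$. An unrestricted tuple meets $U_t$ with probability at most $km/M$. The mean payoff under $\mathbb Q_t$ is thus at most $\mathbb E\Phi(p^{U_t,X^t})+km/M$. ∎

**Proof of Proposition 4.3.** We bound the loss in three steps.

*The ascent.* Consider
$$\Phi_\beta(p)=\Phi(p)+\frac{k}{\beta M}\sum_i\operatorname{Ent}(p_i).$$
The added term lies in $[0,\eta]$. As a function of $p_i$, $\Phi(p)$ is a constant plus $(k/M)\langle p_i,g_i\rangle$, and $g_i$ does not involve $p_i$. An update in Step 4 therefore raises $\Phi_\beta$ by
$$\frac{k}{\beta M}\mathrm{KL}(p_i\|\operatorname{sm}(g_i))\ge\frac{2\eta^2}{\beta Mk}.$$
So there are at most $\beta Mk/\eta^2$ updates, and the final $p$ satisfies $\Phi(p)\ge\Phi(p^0)-\eta$.

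*The returned policy on the anchors.* Condition on the anchors, and put $\hat p_i=\hat\pi(\cdot\mid o_i)$. A list $\theta_l$ contains index $i$ with probability at most $k/M$. Hence $|\mathbb E\hat g(o_i,a)-g_i(a)|\le k/M$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\|\hat g(o_i,\cdot)-g_i\|_\infty\le\frac kM+\sqrt{\frac{\log(2N)}{2b}}\le\frac{2\eta}{k\beta}.$$
Differentiating along a line segment shows that $\mathrm{TV}(\operatorname{sm}(g),\operatorname{sm}(g'))\le\beta\|g-g'\|_\infty$. With the stopping rule of Step 4, this gives $\mathbb E\,\mathrm{TV}(p_i,\hat p_i)\le3\eta/k$. Each index occurs in (3.2) with probability $k/M$, so
$$\mathbb E|\Phi(\hat p)-\Phi(p)|\le\frac kM\sum_i\mathbb E\,\mathrm{TV}(p_i,\hat p_i)\le3\eta.$$

*From the anchors to all observations.* Given the anchors, $\hat\pi$ is determined by the index–action pairs drawn in Step 5. There are at most $(MN)^{bk}$ possible sequences $c$ of such pairs. For a fixed $c$, let $\pi_c$ be the resulting policy. It depends only on the anchors whose indices appear in $c$, of which there are at most $bk$.

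Let $T_c$ be (3.2) for $p_i=\pi_c(\cdot\mid o_i)$, averaged only over tuples that avoid those indices. This restriction changes (3.2) by at most $bk^2/M\le\eta$.

Conditionally on the anchors that appear in $c$, $T_c$ is a $U$-statistic of order $k$ in at least $M-bk$ independent observations. Its kernel lies in $[0,1]$ and its mean is $\hat J(\pi_c)$. Hoeffding (1963) writes such a statistic as an average of means of at least $\lfloor(M-bk)/k\rfloor\ge M/(2k)$ independent terms. It follows that
$$\mathbb E\exp\{y(T_c-\hat J(\pi_c))\}\le\exp\{y^2k/(4M)\}\qquad\text{for all real }y.$$
The maximal inequality now yields
$$\mathbb E\max_c\{T_c-\hat J(\pi_c)\}\le\sqrt{bk^2\log(MN)/M}\le\eta.$$
Thus $\mathbb E\hat J(\hat\pi)\ge\mathbb E\Phi(\hat p)-2\eta$. The three losses add to $6\eta$. ∎

**Proof of Theorem 4.1.** Round the actions of any policy to $\mathcal A_0$, and couple the two processes. By Assumption 2, their expected rewards at time $t$ differ by at most $(t+1)\eta/H$. Their values therefore differ by at most $\eta$.

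Let $\pi$ be any policy with actions in $\mathcal A_0$. The products of the distributions $\pi(\cdot\mid o_i)$ form a consistent family, whose objective has mean $\hat J(\pi)$ over the anchors. Hence Step 2 gives $\mathbb E\Phi(\mu)\ge\hat J(\pi)-\eta$. Proposition 4.2 loses at most $2\eta$ and Proposition 4.3 loses $6\eta$, so $\mathbb E\hat J(\hat\pi)\ge\hat J(\pi)-9\eta$. Applying Proposition 4.1 to both policies and adding the rounding error,
$$\mathbb EJ(\hat\pi)\ge J^*-12\eta-2\Delta.$$

One value of $f$ takes $k^{O(k)}$ operations, by summing over orders and acceptance patterns. The linear program has at most $(MN+1)^{m+k}$ variables, and its constraints have coefficients in $\{0,\pm1\}$. After rounding the values of $f$ to accuracy $\eta/2$, it can be solved in time $(MN)^{O(m)}$. The remaining steps, and the evaluation of $\hat\pi$, fit within the same bound. Finally, $M$ is polynomial in $L,H,\log N$ and $1/\epsilon$, and $\log N=O(d\log(2\Lambda H/\epsilon))$. This gives the stated exponent. ∎

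### S2 Proofs for confounded data

**Proof of Theorem 3.1.** Condition on $(S_t,Z_t,O_t,A_t)$, and apply Assumptions 3 and 4. This shows that the three observable measures have densities $\Sigma$, $B\Sigma$ and $\rho\Sigma$. Since $\Sigma\Sigma^+$ is the identity, the formulas for $B$ and $\rho$ follow.

For any row vector $u$, Assumption 5 gives
$$\kappa\|u\|\le\|u\Sigma(o,a)\|\le2\int|u\bar\phi(s,o)|\,\mathsf D(ds,dz\mid o,a).$$
Put $\chi=4\sqrt K\bar p/\kappa\ge1$. Let $U_x$ be a family of matrices with at most $K$ rows, and let $\xi$ be a $\sigma$-finite measure. Summing the last display over rows and integrating, we get for every $o$
$$\int\|U_x\|\,\xi(dx)\le\frac\chi2\sup_s\int\|U_x\bar\phi(s,o)\|\,\xi(dx).\tag{S2}$$
Since $\|\bar\phi\|\le2$ and $r\le1$, this implies $\int\|B(o,a,o')\|\nu(do')\le\chi$ and $\|\rho\|\le\chi$.

Fix a policy $\pi$, and write $B_t=B(o_{t-1},a_{t-1},o_t)$. Integrals over paths below are with respect to the factors $\nu(do_i)$ and $\pi(da_i\mid o_i)$. For a bounded function $F$ of $(o_j,a_j,\dots,o_t)$, induction on $t$ with Assumption 4 gives
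$$\mathbb E_\pi[F\,\bar\phi(S_t,O_t)\mid S_j=s,O_j=o]=\int F\,B_t\cdots B_{j+1}\bar\phi(s,o).\tag{S3}$$
Averaging over the initial state gives $\mathbb E_\pi[F\bar\phi(S_t,O_t)]=\int F\alpha_t$. The first coordinate shows that $q_t$ is the density of the observed path. Together with $r=\rho\bar\phi$, this proves (3.1). ∎

**Proof of Theorem 4.2.** Put $\delta'=4\chi\delta/\kappa$. We may assume $\delta\le\kappa/2$ and $3k\chi\delta'\le1$. Otherwise the claimed bound, with $\delta$ in place of $\mathbb E\delta$, exceeds one for large $C$.

By (S2) and (S3), $\int\|B_t\cdots B_{j+1}\|\le\chi$ for each fixed $o_j$, and $\int\|\alpha_t\|\le2$. The matrix $\hat\Sigma$ has full row rank and $\|\hat\Sigma^+\|\le2/\kappa$. Also,
$$\hat B-B=\{\hat\Gamma-\Gamma+B(\Sigma-\hat\Sigma)\}\hat\Sigma^+.$$
Thus $\int\|\hat B-B\|\,\nu(do')\le\delta'$, and in the same way $\|\hat\rho-\rho\|\le\delta'$.

Let $\varepsilon_t=\int\|\hat\alpha_t-\alpha_t\|$, with $\varepsilon_{-1}=0$. The identity
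$$\hat\alpha_t-\alpha_t=B_t\cdots B_1(\hat\alpha_0-\alpha_0)+\sum_{j=1}^tB_t\cdots B_{j+1}(\hat B_j-B_j)\hat\alpha_{j-1}$$
gives $\varepsilon_t\le\chi\delta'\{1+\sum_{j=0}^{t-1}(2+\varepsilon_j)\}$. By induction, $\varepsilon_t\le3(t+1)\chi\delta'\le1$ for $t<k$.

Suppose $q>0$ and $x=y/q\in[0,c]$, and let $\hat x$ be the clipped ratio $\hat y/\hat q$. Then
$$q|\hat x-x|\le|\hat y-y|+2c|\hat q-q|.$$
For $\hat q>0$, this follows from $\hat q|\hat x-x|\le|\hat y-\hat qx|$. For $\hat q\le0$, it follows from $q\le|\hat q-q|$. Applying it to the two ratios in (3.1),
$$\mathbb E_\pi\|\hat\ell-\ell\|_1\le\varepsilon_t+2L\varepsilon_{t-1},\qquad \mathbb E_\pi|\hat r-\bar r|\le3\delta'+(\chi+2)\varepsilon_t.$$
Since $\sum_t\gamma^t(t+1)=H^2$, we obtain $\Delta\le21LH^2\chi^2\delta'$. Apply Theorem 4.1 conditionally on the data, and take expectations.

For the series estimator, the squared Frobenius errors of the coefficients of one function have expected sum at most $16V/n$. By Cauchy–Schwarz, its expected uniform error is at most $4V/\sqrt n$. There are four functions. ∎

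### S3 Proof of Theorem 4.3

Symbols introduced in this section are local to it. We use three known results.

- **Short PCPs** (Dinur, 2007; Ben-Sasson and Sudan, 2008). There are constants $c',\eta_0,\Delta_0>0$ and a polynomial-time map from 3SAT formulas of size $v$ to systems of at most $v\log^{c'}v$ not-all-equal (NAE) clauses on three literals. Each variable occurs in at most $\Delta_0$ clauses. Satisfiable formulas give satisfiable systems. Otherwise, every assignment violates at least a fraction $\eta_0$ of the clauses.
- **Routing** (Beneš, 1965). Every permutation of $\{0,1\}^\tau$ is a product of $2\tau-1$ permutations, each of which can change only one fixed coordinate. The factors can be found in time polynomial in $2^\tau$.
- **Gaussian concentration.** If $F$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2c^2)}$.

The first result is usually stated for 3SAT. To obtain the form above, replace each clause $a\vee b\vee c$ by $\mathrm{NAE}(a,b,w)$ and $\mathrm{NAE}(\neg w,c,z)$, with $w$ new and $z$ shared. Then apply the degree reduction of Papadimitriou and Yannakakis (1991), writing $x=x'$ as $\mathrm{NAE}(x,x,\neg x')$.

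**Step 1: Parameters.** Take $c_0=15+c'$, $h=H/2$ and $w=hd$. Choose a power of two $g$ such that $\varsigma=w/\sqrt g$ lies in $[\epsilon\iota^7,2\epsilon\iota^7]$. Put $n=Lg=2^\tau$. Then
$$\frac{\Psi}{16\iota^{14}}\le n\le\Psi,\qquad \tau\le\iota,\qquad \varsigma\le2\iota^{-8},\qquad g\ge\frac{w^2\iota^{16}}4.$$
In particular, $4$ and $d$ divide $g$. For large $\Psi$, the NAE system has at most $n/4$ clauses. Take as many disjoint copies as fit, and add clauses on new variables to reach exactly $n/4$. In the unsatisfiable case, a fraction at least $\eta_0/2$ is still violated.

**Step 2: Splitting the system into small tests.** Give each clause four consecutive positions among $0,\dots,n-1$, three for its variables and one unused. Let $\sigma$ be a permutation whose cycles are the sets of occurrences of the variables, and which fixes unused positions. Factor it as $\sigma=\sigma_{2\tau-1}\circ\dots\circ\sigma_1$ by the routing result.

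Introduce layers of variables $x^0,\dots,x^{2\tau-2}\in\{\pm1\}^n$, and identify $x^{2\tau-1}$ with $x^0$. Impose the NAE clauses on $x^0$, and impose the equalities $x^l_{\sigma_l(u)}=x^{l-1}_u$ for all $l$ and $u$. If the formula is satisfiable, all these constraints can be met.

Suppose it is not. Give each original variable the value of its first occurrence in $x^0$. Each of the at least $\eta_0n/8$ violated clauses is either violated by $x^0$, or contains a variable with $x^0_u\ne x^0_{\sigma(u)}$ at some occurrence $u$. In the second case, an equality fails on the path through the layers that starts at $u$. Different paths share no equality. So at least $\eta_0n/(8\Delta_0)$ constraints fail.

Cut each layer into $L$ consecutive segments of length $g$. A *test* consists either of the $g$ equalities leaving one segment, or of the $g/4$ clauses in one segment of $x^0$. There are $Q=2\tau L\le2^g$ tests. Each involves at most three segments, because $\sigma_l$ changes only one binary digit.

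Let $\operatorname{sat}_q(x)$ be the fraction of constraints of test $q$ that $x$ satisfies. Put $\xi=\eta_0/(256\Delta_0\tau)$. Since $\sqrt{1-y}\le1-y/2$, in the unsatisfiable case
$$\frac1Q\sum_q\sqrt{\operatorname{sat}_q(x)}\le1-8\xi\qquad\text{for all }x.\tag{S4}$$

For each test there is a matrix $A_q$ with $g$ rows, whose nonzero columns lie in the segments of the test, such that
$$\|A_q\|^2\le2,\qquad \|A_qx\|^2=g\operatorname{sat}_q(x).$$
For an equality $x_u=x_{u'}$, use the row $(x_u+x_{u'})/2$. For a clause with literal values $l_1,l_2,l_3$, use the three rows $(l_i-l_j)/\sqrt2$, $i<j$. Add zero rows as needed.

**Step 3: Making the tests bilinear.** Let $g'=\lceil16\xi^{-2}\rceil g$, and draw a $g'\times g$ matrix $G$ of independent standard Gaussians. Put $\mu_0=\sqrt{2/\pi}\,g'\sqrt g$. For fixed $q$ and $x$, the function $G\mapsto\|GA_qx\|_1$ has mean $\mu_0\sqrt{\operatorname{sat}_q(x)}$ and is $\sqrt{g'g}$-Lipschitz. Hence
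$$\Big|\,\|GA_qx\|_1-\mu_0\sqrt{\operatorname{sat}_q(x)}\,\Big|\le\xi\mu_0\tag{S5}$$
fails with probability at most $2e^{-\xi^2g'/\pi}\le2e^{-5g}$. There are at most $Q2^{3g}\le2^{4g}$ distinct cases. So (S5) holds for all $q$ and $x$ with probability $1-o(1)$.

Give each test its own new variables $y_q\in\{\pm1\}^{g'}$, and note that $\max_{y_q}y_q^\top GA_qx=\|GA_qx\|_1$.

**Step 4: The POMDP.** Put $D=4\tau g'$ and $B=D/d$. There are at most $LD$ variables. Add dummy variables to reach exactly $LD$. Cut each segment, each $y_q$ and the dummy variables into blocks of $d$ variables. The observations are these $LB$ blocks, and $\nu$ is uniform. For each test, fix a set $\Omega_q$ of exactly $B$ blocks that covers its segments and $y_q$.

The environment draws a hidden test $q$ uniformly. Given $q$, all observations are independent and uniform on $\Omega_q$. In each of the first $H=2h$ steps, the environment rounds the action $a$ to a sign vector with independent coordinates and mean $a$. It stores the block and the sign vector in the hidden state.

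Regard each stored sign vector as a vector supported on its block. Let $X$ be the sum of the first $h$ of them, restricted to the $x$ coordinates. Let $Y$ be the sum of the next $h$, restricted to the coordinates of $y_q$. Reset $X$ to zero if a block repeats within its $h$ steps, and likewise $Y$. Put
$$T=Y^\top GA_qX,\qquad \vartheta=4w\sqrt{\log D}.$$
The reward is zero during the first $H$ steps. At every later step it is $\{1+\operatorname{clip}(T/\vartheta)\}/2$, where clipping is to $[-1,1]$. Thus
$$J(\pi)=\frac{\gamma^H}{2}\{1+\mathbb E_\pi\operatorname{clip}(T/\vartheta)\},\qquad \gamma^H\ge\frac14.$$

Assumption 1 holds with the given $L$, and Assumption 2 holds with $\Lambda=d$. There are $\exp\{O(Hd\iota)\}$ hidden states, and the kernel is determined by its values at the $2^d$ corner actions. The model can therefore be tabulated in the stated time.

**Step 5: Reduction to assignments.** An assignment of signs to all variables is a deterministic policy. Any policy can be coupled with a random assignment, by drawing one rounded action for each block in advance. The two give the same rewards unless some block appears twice in the first $H$ steps. That event has probability at most $2h^2/B\le2w^2/D$.

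Let $p_0\ge1/2$ be the probability that $h$ draws from $\Omega_q$ are distinct. Under an assignment, $X$ and $Y$ are independent given $q$. By symmetry among the blocks,
$$\mathbb E[T\mid q]=(p_0h/B)^2\,y_q^\top GA_qx.$$
Put $\mu=(p_0h/B)^2\mu_0$, and let $T^*$ be the maximum of $\mathbb ET$ over assignments. By (S4) and (S5),
$$T^*\ge(1-\xi)\mu\ \text{ if the formula is satisfiable},\qquad T^*\le(1-7\xi)\mu\ \text{ otherwise}.\tag{S6}$$

**Step 6: The effect of clipping.** Fix $q$ and an assignment. Define
$$F(G)=\Big(\mathbb E\big[(|T|-\vartheta/2)_+^2\mid q\big]\Big)^{1/2},$$
where the expectation is over the observations only.

For any vector $z$, two applications of Cauchy–Schwarz give
$$\mathbb E\langle z,Y\rangle^2\le\frac{h^2d}{B}\|z\|^2=\frac{w^2}{D}\|z\|^2,\qquad \mathbb E\langle z,A_qX\rangle^2\le\frac{2w^2}{D}\|z\|^2.$$
By independence, $\mathbb E(Y^\top G'A_qX)^2\le2w^4D^{-2}\|G'\|_F^2$ for every matrix $G'$. Hence $F$ is $(\sqrt2w^2/D)$-Lipschitz.

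We always have $\|Y\|^2\le w$ and $\|A_qX\|^2\le2w$. For fixed $X$ and $Y$, the variable $T$ is therefore a centered Gaussian in $G$ with variance at most $2w^2$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. It follows that
$$\mathbb E_GF\le\sqrt2\,w\,e^{-\vartheta^2/(32w^2)}=\sqrt2\,w/\sqrt D.$$
By Gaussian concentration, $F\le5w^2/\sqrt D$ except with probability $e^{-9D/4}$. Only the $D$ variables in $\Omega_q$ affect $F$. A union bound over $Q2^D\le4^D$ cases shows that, with probability $1-o(1)$, this bound holds for all tests and assignments.

Since $(|T|-\vartheta)_+\le(|T|-\vartheta/2)_+^2/(2\vartheta)$, every assignment then satisfies
$$\Big|\mathbb E\operatorname{clip}(T/\vartheta)-\frac{\mathbb ET}{\vartheta}\Big|\le\frac{25w^4}{2\vartheta^2D}\le\frac{w^2}{D}.$$

**Step 7: The gap.** Steps 5 and 6 give
$$\Big|J^*-\frac{\gamma^H}{2}\Big(1+\frac{T^*}{\vartheta}\Big)\Big|\le\frac{3w^2}{D}\le3\varsigma^2.$$
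By (S6), the resulting bounds on $J^*$ in the two cases are separated by at least $\tfrac34\xi\mu/\vartheta-6\varsigma^2$. We have $\xi\asymp\tau^{-1}$ and $g'\asymp\tau^2g$, so $\mu\asymp w\varsigma\tau^{-4}$. Also $\vartheta=O(w\sqrt\tau)$. For an absolute constant $c>0$ and large $\Psi$, the separation is therefore at least
$$c\,\varsigma\iota^{-6}-12\,\varsigma\iota^{-8}\ge(c/2)\,\epsilon\iota\ge22\epsilon.$$
Computing the rewards to accuracy $\epsilon$ leaves a gap of $20\epsilon$. Take $\theta$ to be the resulting upper bound in the unsatisfiable case. This proves (a).

For (b), take a formula of size $v$ and the first parameters in the sequence with $\Psi/\iota^{c_0}\ge v$. Then $\Psi/\iota^{c_0}=O(v)$, and the model has size $2^{o(v)}$. By Markov's inequality, the supposed algorithm has regret at most $10\epsilon$ with probability at least $0.9$. Estimate the value of its policy to within $\epsilon$ by simulation, and compare the estimate with $\theta+5\epsilon$. This decides the formula in time $2^{o(v)}$ with error probability below $1/3$, contradicting rETH.

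For (c), let the parameter whose exponent is too small run through the powers of two, treating $1/\epsilon$ as the fourth parameter. Keep the others fixed, except that $1/\epsilon$ grows polylogarithmically when admissibility requires it. The proposed exponent is then $\Psi^{1-\Omega(1)}$, which contradicts (b). ∎

### S4 Proof of Proposition 5.1

Assumptions 1–3 hold by construction. Take $t=1$, $\phi(w)=(1,w)^\top$ and $\psi(Z_1)=(1,C_0)^\top$. The vectors $\bar\phi(s,o)=(1,s/2)^\top$, $s=\pm1$, are linearly independent, so Assumption 4 holds.

In the logged data $\mathbb E[A_0\mid O_0]=0$, and hence $\mathbb E[S_1\mid C_0,O_1]=C_0/4$. It follows that $\bar p=1$ and
$$\Sigma(o,a)=\sum_{s=\pm1}\frac{1+sa/2}{2}\begin{pmatrix}1\\ s/2\end{pmatrix}\begin{pmatrix}1& s/4\end{pmatrix}=\begin{pmatrix}1&a/8\\ a/4&1/8\end{pmatrix}.$$
The determinant is at least $3/32$ and the norm is at most $9/8$. So Assumption 5 holds with $\kappa=1/12$.

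All four moment functions are polynomials of degree at most two in $a$. Normalized indicators times Legendre polynomials give $V\le36D^2$. Theorems 4.1 and 4.2, applied with accuracy $\epsilon/2$, give the upper bound.

For the lower bound, let $u(i)$ be the mean action of a policy given $I_t=i$, and put
$$\mathcal M(u)=D^{-2}\sum_{i,j}\mathsf M(i,j)u(i)u(j).$$
Under a policy, the pairs $(O_t,A_t)$ are i.i.d. Thus $\mathbb E[S_0A_0]=0$ and $\mathbb E[S_tA_t]=\mathcal M(u)/4$ for $t\ge1$. This gives $J(\pi)=1/2+\gamma\mathcal M(u)/8$.

Now take $L=d=1$ and $H=2$ in Section S3. For small $\epsilon$, that model has $D\le\epsilon^{-2}$ observations, which are uniform and independent of $q$. Its statistic is $T=aa'T_q(i,j)$, where $a,a'$ are the rounded actions at the two observations $i,j$, and $T_q(i,j)$ is a fixed coefficient. Set $\mathsf M(i,j)=\mathbb E_q\operatorname{clip}(T_q(i,j)/\vartheta)$. The value in that model is then $\{1+\mathcal M(u)\}/8$.

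Its gap of $20\epsilon$ therefore becomes a gap of $18\epsilon$ in the environment of Section 5. The reduction knows $\mathsf M$, so it can simulate every trajectory that a learner reads. The argument for Theorem 4.3(b) now applies. ∎
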